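# The Number of Local Quantile Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local polynomial quantile estimator interpolates a few observations, so the whole continuum of bandwidths produces only finitely many different fits. We determine how many. Let the largest window contain $n$ observations and have bounded modeling bias. For the uniform kernel and any positive degree, the number is of order $n/\log n$ at an interior point and $n^{2/3}$ at a boundary point. For the Epanechnikov kernel it is of order $\sqrt n$. Matching upper and lower bounds are proved for every degree and every kernel $(1-u^2)_+^\gamma$, $\gamma\ge0$. For $\gamma\ge1$ and positive degree, the number divided by $\sqrt n$ converges in distribution and in expectation to the length of a Gaussian curve. Under the parametric hypothesis this limit is free of the error distribution, including its density at the quantile.

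## 1 Introduction

Local polynomial fitting is a standard way of estimating a conditional quantile curve; see Chaudhuri (1991) and Yu and Jones (1998). Its quality depends on the bandwidth. Reiß, Rozenholc and Cuenod (2009) and Spokoiny, Wang and Härdle (2012) choose the bandwidth pointwise, by testing estimators from nested windows against each other. The latter paper calibrates its tests through the event that the selected estimator differs from the estimator for a given window.

For least squares, different windows almost surely give different estimators. For the check loss they need not. The fit is piecewise constant in the bandwidth, and it may return exactly to a value that it has left. This raises a basic question: *how many different estimators does a bandwidth selector have to choose from?*

Solution paths in other parameters have been studied. Portnoy (1991) showed that linear quantile regression has $O_P(n\log n)$ breakpoints as the quantile level varies. Li, Liu and Zhu (2007) computed the path in a penalty parameter. The order $\sqrt n$ for running medians is familiar from Munro and Paterson (1980). Another strand of work gives Bahadur expansions that are uniform in the bandwidth, e.g. Guerre and Sabbah (2012). These cannot decide whether two fits coincide, since their remainder is about $n^{-3/4}$ while neighboring fits are about $n^{-1}$ apart. Closest in method is Knight (2008), who found the limit law of the design points interpolated by a single regression quantile. We know of no earlier count along the bandwidth path of a local polynomial quantile fit.

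This paper gives the order of the count for the whole symmetric beta family of kernels, and its limit law for the Lipschitz members of the family. The main finding is that the count is governed by the edges of the window, and that its order is the same for all positive degrees. For the uniform kernel, the two edges drive a planar random walk. The rate $n/\log n$ is then the rate found by Dvoretzky and Erdős (1951) for the range of such a walk.

Section 2 defines the count and explains the mechanism. Section 3 describes some consequences for bandwidth selection. Section 4 states the theorems. Conditions and proofs are collected in the Appendix.

## 2 The family of local estimators

### 2.1 Quantile regression model

Fix $\tau\in(0,1)$ and consider independent observations
$$Y_i=f(X_i)+\varepsilon_i,\qquad P(\varepsilon_i<0)=\tau,$$
with a deterministic design. We place the point of estimation at $0$ and scale the largest bandwidth to $1$. The largest window is then $\mathcal I=[-1,1]$ in the *interior case* and $\mathcal I=[0,1]$ in the *boundary case*. Throughout, $n$ is the number of observations in $\mathcal I$. The design and $f$ may depend on $n$.

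### 2.2 Local polynomial qMLE

Fix a degree $p\ge0$. Put $d=p+1$, $\Psi(u)=(1,u,\dots,u^p)^\top$ and $\Psi_i=\Psi(X_i)$. The weights are
$$w_h(u)=(1-u^2/h^2)^\gamma\,\mathbf 1\{|u|<h\},\qquad \gamma\ge0 .$$
The values $\gamma=0,1,2$ give the uniform, Epanechnikov and biweight kernels. With $\rho_\tau(y)=y(\tau-\mathbf 1\{y<0\})$, the local quasi maximum likelihood estimator is
$$\tilde\theta_h\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \sum_i w_h(X_i)\,\rho_\tau(Y_i-\Psi_i^\top\theta). \tag{1}$$

A *basis* is a set $B$ of $d$ indices. Let $X_B$ be the increasing tuple of its design points, and $\theta_B$ the coefficient vector of the polynomial through its observations. Almost surely, different bases give different polynomials. Call $B$ *optimal at $h$* if its points have positive weight and $\theta_B$ solves (1).

An optimal basis exists as soon as $d$ points have positive weight. We select one, $\hat B_h$, by any measurable rule and take $\tilde\theta_h=\theta_{\hat B_h}$. The object of study is
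$$R_n=\#\{\tilde\theta_h:\ h\le1\}.$$
A value that is taken on several separate intervals is counted once.

### 2.3 A random walk view on the bandwidth path

Put $\psi_i^B=\tau-\mathbf 1\{Y_i<\Psi_i^\top\theta_B\}$ for $i\notin B$, and $\psi_i^B=0$ for $i\in B$. Define the score and a parallelotope by
$$S_h^B=\sum_i\psi_i^B\,w_h(X_i)\Psi_i,\qquad Z_h(u)=\sum_{j=1}^d[-\tau,1-\tau]\,w_h(u_j)\Psi(u_j).$$
The subgradient condition of Koenker and Bassett (1978) says that, almost surely, for a basis inside the window,
$$B\text{ is optimal at }h\iff S_h^B\in Z_h(X_B). \tag{2}$$
If the score lies in the interior of $Z_h(X_B)$, the solution is unique.

Given $\theta_B$, the signs $\psi_i^B$ are independent. So each basis carries a random path $h\mapsto S_h^B$, and it can contribute to $R_n$ only if this path hits a target of bounded size. Heuristically, $R_n$ is the volume swept out by the target along one such path.

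For the uniform kernel, the steps near bandwidth $h$ are almost multiples of $\Psi(h)$ and $\Psi(-h)$. The path is therefore locally a planar walk, whatever $p\ge1$ is. At the boundary it stays close to a line for $n^{2/3}$ steps. For a Lipschitz kernel it is a rectifiable curve with length of order $\sqrt n$.

## 3 Applications

The results of Section 4 bear on three practical matters. Here we take $p\ge1$.

*Choice of kernel.* The uniform and Epanechnikov kernels have nearly the same efficiency, but they generate families of very different size. The uniform kernel has at most $n$ different weighting schemes and gives order $n/\log n$ fits in the interior. The Epanechnikov kernel has a continuum of schemes and gives order $\sqrt n$ fits. For local linear median regression of a linear function, at an interior point of an equidistant design, the expected number is asymptotically about $3.11\sqrt n$.

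*Choice of grid.* For $\gamma\ge1$, a grid of step $\eta/\sqrt n$ finds all but a fraction of the fits, and this fraction vanishes with $\eta$. So order $\sqrt n$ bandwidths are necessary and sufficient to reproduce nearly the whole continuum of estimators exactly.

*Calibration.* The likelihood ratio statistics of Spokoiny, Wang and Härdle (2012) are proportional to the scale of the errors under the parametric hypothesis. The null limit of $R_n/\sqrt n$ involves no feature of the error law, and modeling bias can only increase its mean. The count is thus a diagnostic for the local model that needs no density estimate.

## 4 Main Results

### 4.1 Modeling Bias

Write $b_i=f(X_i)-\Psi_i^\top\theta^*$ for the deviation from a polynomial. We assume $\max_i|b_i|=O(n^{-1/2})$. This is a sup-norm form of the small modeling bias condition of Spokoiny, Wang and Härdle (2012). If the quantile curve has a bounded derivative of order $p+1$, the assumption covers all windows up to any fixed multiple of the usual rate-optimal one. Larger windows are not treated here.

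### 4.2 Order of the Count

Define $a_n$ by the following table.

| Kernel | $p=0$ | $p\ge1$, interior | $p\ge1$, boundary |
|---|---|---|---|
| $\gamma=0$ | $\sqrt n$ | $n/\log n$ | $n^{2/3}$ |
| $0<\gamma<1/2$ | $\sqrt n$ | $n^{1/(1+2\gamma)}$ | $n^{3/4-\gamma/2}$ |
| $\gamma=1/2$ | $\sqrt n$ | $\sqrt{n\log n}$ | $\sqrt{n\log n}$ |
| $\gamma>1/2$ | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ |

**Theorem 4.1.** *Suppose A.1–A.3. There are $c,C>0$, depending only on $p,\gamma,\tau$ and the constant $\kappa$ in these conditions, such that for all large $n$*
$$c\,a_n\le ER_n\le C\,a_n .$$
*Moreover, $\limsup_n P(R_n\le\epsilon a_n)\le C\epsilon$ for every $\epsilon>0$.*

Thus $a_n$ is the order in probability as well. The errors need no moments and need not be identically distributed. Note that the boundary exponent is discontinuous at $\gamma=0$: a slight tapering of the uniform kernel raises it from $2/3$ to almost $3/4$.

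### 4.3 "Pivotal" Property

Now let $\gamma\ge1$. Let the errors have a common density $\ell$, the design a limit distribution $\mu$, and $\sqrt n\,b_i$ a limit profile $b(X_i)$; see A.4. Let $G$ be the Gaussian linear functional with
$$EG(\phi)=\ell(0)\int\phi\,b\,d\mu,\qquad \operatorname{Cov}\{G(\phi),G(\phi')\}=\tau(1-\tau)\int\phi\,\phi'\,d\mu .$$
With a dot for the derivative in $h$, put
$$D_h=\int w_h\Psi\Psi^\top d\mu,\qquad \Theta_h=D_h^{-1}G(w_h\Psi),\qquad V_h=G(\dot w_h\Psi)-\dot D_h\Theta_h .$$
So $\Theta_h$ is the local least squares fit in a white noise model, and $V_h=D_h\dot\Theta_h$. Define a norm on $\mathbb R^d$ by
$$\|z\|_h=\frac{1}{p!\,\det D_h}\int_{(-h,h)^d}\big|\det(\Psi(u_0),\dots,\Psi(u_p))\big|\,\big|\det(z,\Psi(u_1),\dots,\Psi(u_p))\big|\prod_{j=1}^pw_h(u_j)\ \mu^d(du).$$

**Theorem 4.2.** *Suppose A.1–A.4, $p\ge1$ and $\gamma\ge1$. In both the interior and the boundary case,*
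$$\frac{R_n}{\sqrt n}\ \xrightarrow{\ d\ }\ \Xi=\int_0^1\|V_h\|_h\,dh,\qquad \frac{ER_n}{\sqrt n}\to E\,\Xi<\infty .$$
*If $R_{n,\eta}$ counts only the fits at multiples of $\eta/\sqrt n$, then*
$$\lim_{\eta\to0}\limsup_n\ n^{-1/2}E(R_n-R_{n,\eta})=0.$$

For $b=0$, the law of $\Xi/\sqrt{\tau(1-\tau)}$ depends only on the kernel, the degree and $\mu$. A nonzero $b$ shifts the symmetric vector $V_h$ by a constant, so it cannot decrease $E\,\Xi$.

As a special case, take $p=\gamma=1$, $b=0$ and $\mu$ uniform on $[-1,1]$. Then $D_1=\operatorname{diag}(2/3,\,2/15)$ and
$$V_1=\big(G(3u^2-1),\,G(5u^3-3u)\big)^\top,\qquad \|z\|_{h=1}=\frac{45}{16}\int_{-1}^1(1-u^4)\,|z_0u-z_1|\,du .$$
By scaling, $E\|V_h\|_h$ is proportional to $h^{-1/2}$. Hence
$$\frac{ER_n}{\sqrt{\tau(1-\tau)n}}\to\frac{45}{\sqrt{2\pi}}\int_0^1(1-u^4)\sqrt{\frac{u^2}5+\frac17}\ du\approx6.22 .$$
For $\gamma<1$ or $p=0$ we determine only the order, not the constant.

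## 5 Appendix

We use the following conditions, with a fixed constant $\kappa\ge1$.

**A.1** The errors are independent and $P(\varepsilon_i<0)=\tau$. They have densities that are at most $\kappa$ everywhere and at least $1/\kappa$ on $[-1/\kappa,1/\kappa]$.

**A.2** The design points are distinct, and every interval $A\subset\mathcal I$ satisfies
$$\kappa^{-1}n|A|-\kappa\log n\le\#\{i:X_i\in A\}\le\kappa\,(n|A|+\log n).$$

**A.3** For some $\theta^*$, $\max_i|b_i|\le\kappa/\sqrt n$.

**A.4** The errors have a common density $\ell$, fixed and continuous at $0$. The empirical distribution of the design converges weakly to $\mu$. For a continuous function $b$, $\max_i|\sqrt n\,b_i-b(X_i)|\to0$.

Equidistant designs satisfy A.2. By Chernoff's bound, so do i.i.d. designs with a density bounded away from zero and infinity, almost surely for large $n$.

By equivariance we take $\theta^*=0$. Fix $h_0\in\{1/2,1/4,\dots\}$. Unless stated otherwise, bandwidths lie in $[h_0,1]$, $n$ is large, and $c,C$ depend only on $p,\gamma,\tau,\kappa,h_0$. In the proof of Theorem 4.1 we take $h_0=1/2$. For a polynomial $q$, $|q|$ is the Euclidean norm of its coefficients.

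Split the ordered design into the odd and the even points, $\mathcal G_1$ and $\mathcal G_2$. Let $\phi\ge0$ have a bounded number of monotone pieces. Applying A.2 to its level sets gives, for $\nu=1,2$,
$$cn\int_{\mathcal I}\phi-C\log n\,\sup\phi\ \le\ \sum_{i\in\mathcal G_\nu}\phi(X_i)\ \le\ Cn\int_{\mathcal I}\phi+C\log n\,\sup\phi . \tag{3}$$

### 5.1 Increments of the weights

For bandwidths $h<h+s$, put $\delta=w_{h+s}-w_h\ge0$ and $\delta_i=\delta(X_i)$. Write $r=\big||u|-h\big|$ and $\beta=\min(\gamma,1)$.

If $\gamma=0$, then $\delta$ is the indicator of $h\le|u|<h+s$. If $\gamma>0$, then $\dot w_t(u)\le C(t-|u|)^{\beta-1}$ for $t>|u|$, and integration gives
$$\delta(u)\le Cs\,(r+s)^{\beta-1}. \tag{4}$$
Define
$$\sigma^2(s)=\begin{cases}ns^{1+2\gamma},&\gamma<1/2,\\ ns^2\log(e/s),&\gamma=1/2,\\ ns^2,&\gamma>1/2,\end{cases}\qquad\quad \varsigma^2(s)=\begin{cases}ns^3,&\gamma=0,\\ ns^2,&\gamma>0.\end{cases}$$
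In the rest of this subsection assume $s\ge(\log n)/n$ if $\gamma=0$. By (3) and (4),
$$\sum_i\delta_i^2\le C\{\sigma^2(s)+s^{2\beta}\log n\}\le C\{1+\sigma^2(s)\}. \tag{5}$$

Call a seminorm $\mathcal N$ on $\mathbb R^n$ *tame* if $E\mathcal N(\xi)^k\le C_k$ for every $k$ and every $\xi$ with independent centered coordinates bounded by one. A sum of boundedly many tame seminorms is tame. The basic example is
$$\xi\mapsto\frac1{1+\sigma(s)}\ \sup_{h\le t\le h+s}\Big|\sum_i\xi_i\,(w_t-w_h)(X_i)\,\Psi_i\Big|. \tag{6}$$

For $\gamma=0$, tameness of (6) follows from Hoeffding's maximal inequality. For $\gamma>0$, consider the increment over a subinterval of length $s'$. By the first bound in (5), its squared coefficients sum to at most $C\{1+\sigma^2(s)\}(s'/s)^{\min(2\gamma,1)}$. Hoeffding's inequality and the moment form of Kolmogorov's continuity criterion then apply.

In particular, the seminorm
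$$\mathcal N_0(\xi)=n^{-1/2}\sup_{h_0\le t\le1}\Big|\sum_i\xi_iw_t(X_i)\Psi_i\Big|$$
is tame.

### 5.2 Small ball bounds for the score

Fix $B$ and drop it from the notation. Let $P_\theta$ denote conditioning on $\theta_B=\theta$. Put $\bar\psi=\psi-E_\theta\psi$ and $\langle\theta\rangle=1+\sqrt n\min(|\theta|,1)$. For all numbers $e_i$ and all $t$,
$$|E_\theta\psi_i|\le\frac{C\langle\theta\rangle}{\sqrt n},\qquad \Big|\sum_ie_iE_\theta\psi_i\Big|\le C\langle\theta\rangle\Big(\sum_ie_i^2\Big)^{1/2},\qquad |E_\theta S_t|\ge\sqrt n\,(c\langle\theta\rangle-C). \tag{7}$$

The first bound follows from A.1 and A.3, and the second from Cauchy–Schwarz. For the third, put $q=\theta^\top\Psi$. The same conditions give
$$-\theta^\top E_\theta S_t\ge c\sum_{i\notin B}w_t(X_i)\,|q(X_i)|\min(|q(X_i)|,1)-C\sqrt n\,|\theta| .$$
On some subinterval of $[0,h_0/2]$ of length $c$ we have $|q(u)|\ge c|\theta|$. This subinterval contains at least $cn$ design points, which proves the third bound.

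**Lemma 1.** *Let $\mathcal N$ be tame and $\Lambda=\langle\theta\rangle+\mathcal N(\bar\psi)$. Let $v_i\in\mathbb R^m$ with $m\le d+2$ and $|v_i|\le C$, and put*
$$\Gamma=\min_{\nu=1,2}\det\Big(\mathrm{Id}+\sum_{i\in\mathcal G_\nu}v_iv_i^\top\Big).$$
*Let $Q\subset\mathbb R^m$ be a centered box with all sides at least $1$ and volume $|Q|$. For $z\in\mathbb R^m$ and $M\ge1$, define*
$$A_B=\Big\{\sum_i\psi_iv_i\in z+\Lambda Q,\quad \Lambda\ge M,\quad |S_t|\le\sqrt n\ \text{ for some }t\Big\}.$$
*Then for every $k$,*
$$P_\theta(A_B)\le\frac{C_k|Q|}{M\sqrt\Gamma}\,\langle\theta\rangle^{-k},\qquad \sum_BP(A_B)\le\frac{Cn^{d/2}|Q|}{M\sqrt\Gamma}.$$

*Proof.* Put $\Lambda_\nu=1+(\mathcal N+\mathcal N_0)(\bar\psi\mathbf 1_{\mathcal G_\nu})$. This variable has bounded moments of all orders and depends only on the signs in $\mathcal G_\nu$.

On $A_B$, the last bound in (7) gives $\langle\theta\rangle\le C\{1+\mathcal N_0(\bar\psi)\}$. Hence $\Lambda\le C\max_\nu\Lambda_\nu$, and for some $\nu$
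$$\sum_i\psi_iv_i\in z+C\Lambda_\nu Q,\qquad C\Lambda_\nu\ge\max(M,\langle\theta\rangle). \tag{8}$$

First let $|\theta|\le c_0$, with $c_0$ small. Then each sign outside $B$ takes each of its two values with probability at least $c$. Let $T$ be the part of $\sum_i\psi_iv_i$ coming from the other group. Esseen's (1966) inequality states that
$$\sup_yP_\theta(|T-y|\le1)\le C\int_{|\lambda|\le c}\big|E_\theta e^{i\lambda^\top T}\big|\,d\lambda .$$
The integrand is at most $C\exp\{-c|\lambda|^2-c\sum_{i\in\mathcal G_{3-\nu}}(\lambda^\top v_i)^2\}$. Here inserting $|\lambda|^2$ and the terms from $B$ costs only a bounded factor. So the right side is at most $C/\sqrt\Gamma$.

Now condition on the signs in $\mathcal G_\nu$, and cover the box in (8) by $C\Lambda_\nu^m|Q|$ unit balls. The probability of (8) is at most
$$C|Q|\,\Gamma^{-1/2}\,E_\theta\big[\Lambda_\nu^m;\ C\Lambda_\nu\ge\max(M,\langle\theta\rangle)\big].$$
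Markov's inequality gives the first claim.

If $|\theta|>c_0$, then $\sqrt\Gamma\le Cn^{m/2}\le C\langle\theta\rangle^m$. In this case Markov's inequality applied to the second condition in (8) suffices.

For the second claim, note that $\theta_B$ has a density bounded by $C$, so $E\langle\theta_B\rangle^{-d-1}\le Cn^{-d/2}$. There are at most $n^d$ bases. ∎

For $v_i=w_h(X_i)\Psi_i$, the subinterval argument used for (7) gives $\Gamma\ge cn^d$. We shall also use repeatedly that, by (2), $|S_t|\le C$ whenever $B$ is optimal at $t$.

### 5.3 Proof of the upper bounds

Let $R(J)$ be the number of bases that are optimal somewhere in $J$. Take a block $J=[h,h+s]$. If $B$ is optimal at $t\in J$, write $S_h=S_t-(S_t-S_h)$. By (5)–(7), $|S_h|\le C\Lambda\{1+\sigma(s)\}$, where $\Lambda$ is built from the seminorm (6). Lemma 1 gives
$$ER(J)\le C\{1+\sigma(s)\}^d. \tag{9}$$
We cover $[1/2,1]$ by $O(1/s)$ blocks and show that $ER([1/2,1])\le Ca_n$.

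*Degree zero.* Take $s=1/2$ in (9).

*Interior case, $p\ge1$, $\gamma>0$.* Take $s=1/a_n$ in (9). Then $\sigma(s)\le C$.

*Boundary case, $p\ge1$.* Choose $s$ with $\varsigma(s)=1$. Express the score in the basis $(u-h)^j$, $0\le j\le p$. We claim that the coordinates with $j\ge1$ move by at most $C\Lambda$ on $J$, for a suitable tame seminorm.

- If $\gamma=0$, the increment has at most $Cns$ coefficients, each of size at most $s$. Their squares sum to at most $Cns^3=C$.
- If $\gamma>0$, consider a subinterval $[t,t+s']$ of $J$. By (4) and $|u-h|\le|u-t|+s$, each coefficient of the increment is at most $C(s'+s\,s'^\beta)$. Since $s=n^{-1/2}$, their squares sum to at most $C(s'/s)^{2\beta}$.

The claim follows from the argument for (6), together with (7). So we can apply Lemma 1 to a box with one side $C\{1+\sigma(s)\}$ and all other sides $C$. This gives $ER([1/2,1])\le C\{1+\sigma(s)\}/s\le Ca_n$.

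*Interior case, $p\ge1$, $\gamma=0$.* Take $s=n^{-2/3}$. At most $m=\lceil Cn^{1/3}\rceil$ points outside $B$ enter the window during $J$. Let $W_j\in\mathbb R^2$ hold the sums of the signs on the right and on the left among the first $j$ of them. For each $t\in J$ there is a $j$ with
$$S_t-S_h=W_j^{(1)}\Psi(h)+W_j^{(2)}\Psi(-h)+O(ms),\qquad ms\to0 .$$
Let $N$ be the number of unit lattice squares that $W$ visits.

Suppose first that these signs are exactly centered, and extend the walk to $2m$ steps. A binomial $(k,\tau)$ variable is within $1$ of its mean with probability at least $c/\sqrt{k+1}$. Hence $P(|W_{j+k}-W_j|_\infty\le1)\ge c/(k+1)$.

After first visiting a square by time $m$, the walk therefore spends an expected time of at least $c\log m$ in that square and its eight neighbors. Summing over squares gives $c\log m\cdot EN\le9(2m+1)$.

By (7), the true signs can be coupled with centered ones except with probability $Cm\langle\theta\rangle/\sqrt n$. Therefore
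$$E_\theta N\le Cm/\log m+Cm^2\langle\theta\rangle/\sqrt n\le C\langle\theta\rangle\, m/\log m .$$

If $B$ is optimal in $J$, then $S_h$ lies in one of $N$ balls of radius $C$. Their centers are determined by $W$ and have norm at most $Cm=o(\sqrt n)$. Under $P_\theta$, the score $S_h$ is independent of $W$. By the first bound of Lemma 1, the conditional probability that $B$ is optimal in $J$ is at most $C(m/\log m)\,n^{-d/2}\langle\theta\rangle^{-d-1}$. Summing over bases as in that lemma, and then over blocks, gives $Cn/\log n$.

*Smaller bandwidths.* Let $H=2^{-j}\ge n^{-1+1/(4d)}$. After rescaling, the observations in $[-H,H]$ satisfy A.1–A.3 with a larger fixed $\kappa$ and a sample size of order $nH$. Thus $ER([H/2,H])\le Ca_{nH}$. All still smaller windows involve only $Cn^{1/(4d)}$ points, and hence $Cn^{1/4}$ bases. Summation gives, for each such $H$,
$$ER((0,H])\le C\,(a_{nH}+n^{1/4}). \tag{10}$$
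Taking $H=1$ proves the upper bound in Theorem 4.1. ∎

### 5.4 Probability of a coincidence

Define
$$\Pi(s)=\begin{cases}1+\sigma(s),&p=0,\\ \{1+\sigma(s)\}^2,&p\ge1,\text{ interior},\\ \{1+\sigma(s)\}\{1+\varsigma(s)\},&p\ge1,\text{ boundary}.\end{cases}$$

**Lemma 2.** *If $s\ge C_1(\log n)/n$ with $C_1$ large enough, then $P(\hat B_h=\hat B_{h+s})\le C/\Pi(s)$.*

*Proof.* Take $v_i=(w_h(X_i)\Psi_i,\ \delta_i,\ \delta_iX_i)$, omitting the last entry if $p=0$. If $B$ is optimal at both bandwidths, then $|\sum_i\psi_iv_i|\le C$. By Lemma 1 it suffices to show $\Gamma\ge cn^d\Pi^2(s)$.

For a polynomial $q$ of degree at most $p$ and an affine function $g$ with slope $g'$, put
$$\mathcal E=\sum_{i\in\mathcal G_\nu}\{w_h(X_i)q(X_i)+\delta_ig(X_i)\}^2 .$$
We prove
$$\mathcal E\ge c\,\{n|q|^2+\sigma^2(s)g(h)^2+\varsigma^2(s)g'^2\}. \tag{11}$$
In the interior case, the same argument gives (11) with $g(-h)$ in place of $g(h)$. These inequalities imply the bound on $\Gamma$.

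*Points far from the edge.* If $\gamma=0$, the points in $[0,h_0/2]$ give $\mathcal E\ge cn|q|^2$.

If $\gamma>0$, the functions $w_hu^j$ ($0\le j\le p$), $\delta/s$ and $u\delta/s$ are linearly independent on $[0,h_0/2]$. Indeed, an identity $w_hq+\delta g=0$ extends analytically to $(-h,h)$. Letting $u\to\pm h$ gives $g(\pm h)=0$, so $g=0$ and $q=0$.

Independence persists at $s=0$, where $\delta/s$ becomes $\dot w_h$, because $\dot w_h/w_h$ has poles at $\pm h$. By compactness in $(h,s)$, every combination with a unit coefficient vector has modulus at least $c$ on a subinterval of length $c$. Hence
$$\mathcal E\ge cn\,(|q|^2+s^2|g|^2),\qquad\gamma>0. \tag{12}$$
This proves (11) for $\gamma>1/2$. For every $\gamma$ we also obtain
$$\sum_{i\in\mathcal G_\nu}\delta_i^2g(X_i)^2\le2\mathcal E+Cn|q|^2\le C\mathcal E. \tag{13}$$

*Points near the edge, $\gamma<1/2$.* On $[h,h+s/2]$ we have $\delta\ge cs^\gamma$. On a subinterval of length $cs$ we also have $|g(u)|\ge c(|g(h)|+s|g'|)$. So the left side of (13) is at least $cns^{1+2\gamma}\{g(h)^2+s^2g'^2\}$. This gives (11), with the help of (12) when $\gamma>0$.

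*Points near the edge, $\gamma=1/2$.* On $[h/2,h]$ we have $\delta^2\ge cs^2/(r+s)$. By (3), the sum of $\delta_i^2$ over the points of $\mathcal G_\nu$ in this interval is at least $c\sigma^2(s)$. By (4) and (12), the sum of $\delta_i^2\{g(X_i)-g(h)\}^2$ over the same points is at most $Cns^2|g|^2\le C\mathcal E$. Now (13) gives (11). ∎

### 5.5 Proof of the lower bounds

It suffices to prove the probability bound of Theorem 4.1, which implies the lower bound on the mean. Apply Cauchy–Schwarz to the measures of the sets of bandwidths on which the different bases are selected. This gives
$$\frac1{4R_n}\le\iint_{[1/2,1]^2}\mathbf 1\{\hat B_h=\hat B_t\}\,dh\,dt .$$
By Lemma 2,
$$E\frac1{R_n}\le C\,\frac{\log n}n+C\int_0^1\frac{ds}{\Pi(s)} . \tag{14}$$

The integral is $O(1/a_n)$ in the following cases.

- For $p=0$ and $\gamma<1/2$, it is at most $\int_0^1ds/\sigma(s)\le Cn^{-1/2}$.
- For $p\ge1$ in the interior with $\gamma=0$, it is at most $\int_0^1(1+ns)^{-1}ds\le C(\log n)/n$.
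- For $p\ge1$ in the interior with $\gamma>0$, it is at most $1/a_n+\int_{1/a_n}^1\sigma^{-2}(s)\,ds\le C/a_n$. The same bound holds at the boundary for $\gamma>1/2$.
- For $p\ge1$ at the boundary with $\gamma<1/2$, split the integral at the point $s_*$ where $\varsigma(s_*)=1$. Both parts are at most $Cs_*/\sigma(s_*)=C/a_n$.

In these cases Markov's inequality completes the proof. Two cases remain.

*Degree zero, $\gamma\ge1/2$.* Apply Lemma 1 with $v_i=(w_1(X_i),w_{1/2}(X_i))$ and a box with sides $C$ and $4\epsilon\sqrt n$. By (12), $\Gamma\ge cn^2$. So, except with probability $C\epsilon$, the basis $\hat B_1$ has $|S_{1/2}|>2\epsilon\sqrt n$.

The basis $\hat B_{1/2}$ has $|S_{1/2}|\le1$. Hence more than $\epsilon\sqrt n$ observations with $|X_i|<1/2$ lie strictly between the two fits. For each of them, convexity of (1) shows that $S_t^{\{i\}}$ has opposite signs at $t=1/2$ and $t=1$. By continuity it vanishes at some $t$ in between, and there $Y_i$ is the unique solution by (2). Thus $R_n>\epsilon\sqrt n$.

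*Boundary case, $p\ge1$, $\gamma=1/2$.* Fix $A\ge1$ and put $s_1=A/a_n$, $s_2=n^{-1/2}$. Consider a grid of step $s_1$ in $[1/2,1]$. We show that the fit at a grid point $h$ recurs at a later grid point with probability at most $C/A$.

By Lemma 2, the lags above $s_2$ contribute at most
$$\frac C{s_1}\int_{s_2/2}^1\frac{ds}{ns^2\sqrt{\log(e/s)}}\le\frac CA .$$

There are at most $\sqrt{\log n}$ grid lags $s\le s_2$. For each of them put $\delta^{(s)}=w_{h+s}-w_h$ and $e^{(s)}=\delta^{(s_1)}-(s_1/s)\,\delta^{(s)}$. Then
$$|e^{(s)}(u)|\le Cs_1(r+s_1)^{-1/2}\min(1,s_2/r).$$
For $r\le s_2$ this follows from (4). For $r>s_2$ it follows from $|\partial_t^2w_t(u)|\le Cr^{-3/2}$ on $[h,h+s_2]$. By (3),
$$\sum_ie^{(s)}(X_i)^2\le CA^2\,\frac{\log\log n}{\log n}.$$
By Hoeffding's inequality and a union bound, $\max_s|\sum_i\xi_ie^{(s)}(X_i)|$ is tame. Its constants are free of $A$ once $n$ is large.

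If $B$ is optimal at $h$ and at one of these $h+s$, then $|\sum_i\psi_i\delta^{(s)}(X_i)|\le C$. With (7) it follows that $|\sum_i\psi_i\delta^{(s_1)}(X_i)|\le C\Lambda$. Apply Lemma 1 to $v_i=(w_h(X_i)\Psi_i,\ \delta^{(s_1)}(X_i))$, for which (11) gives $\Gamma\ge cn^d\sigma^2(s_1)$. All short lags together thus have probability at most $C/\sigma(s_1)\le C/A$.

By Markov's inequality, with probability at least $1-C/A$, half of the grid points carry a fit that does not recur. These fits are distinct, so $R_n\ge a_n/(4A)$. Taking $A$ of order $1/\epsilon$ completes the proof of Theorem 4.1. ∎

### 5.6 Local behavior of the path

From now on $p\ge1$, $\gamma\ge1$, and A.4 holds. Put
$$V_h^B=n^{-1/2}\sum_i\psi_i^B\,\dot w_h(X_i)\Psi_i,$$
with $\dot w_h(u)=0$ for $|u|\ge h$. The next lemma says that the score moves along a straight line on the scale $n^{-1/2}$.

**Lemma 3.** *Fix $A>0$ and let $J=[h,h+A/\sqrt n]$. There are $\epsilon_n\to0$ with the following property. For $1\le M\le\sqrt n$, the expected number of bases that are optimal somewhere in $J$ and violate*
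$$\sqrt n\,|\theta_B|+|V_h^B|+\epsilon_n^{-1}\sup_{0\le t\le A}\big|S^B_{h+t/\sqrt n}-S_h^B-tV_h^B\big|\le M \tag{15}$$
*is at most $C_A/M$.*

*Proof.* Put
$$\epsilon_n^2=\frac1n+\sup_{|t-h|\le A/\sqrt n}\ \frac1n\sum_i(\dot w_t-\dot w_h)^2(X_i).$$
This tends to zero. Indeed, $\dot w$ is bounded and uniformly continuous on $\{|u|<h\}$, and only $O(\sqrt n)$ points lie between the two edges.

The supremum in (15) is at most $\int_0^A|V^B_{h+t/\sqrt n}-V_h^B|\,dt$. Divided by $\epsilon_n$, this integral is a tame seminorm of the signs, by Minkowski's inequality. So is $|V_h^B|$. Add both seminorms to the one used for (9).

By (7), a violation of (15) forces $\Lambda\ge c_AM$. Optimality in $J$ forces $|S_h|\le C_A\Lambda$. Apply Lemma 1. ∎

The next lemma adapts the approach of Knight (2008) to several bandwidths and to the velocities $V_h^B$. Its Fourier step is the standard proof of Stone's (1965) local limit theorem; see Breiman (1968, Chapter 10). For a $d$-tuple $u$, write $\det\Psi(u)=\det(\Psi(u_1),\dots,\Psi(u_d))$.

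**Lemma 4.** *Let $h_{l,n}\to h_l$, where $h_0<h_1<\dots<h_k<1$. Put*
$$\omega_l(B)=\big(X_B,\ \ell(0)\sqrt n\,\theta_B,\ S^B_{h_{l,n}},\ V^B_{h_{l,n}}\big).$$
*For every continuous compactly supported $F$,*
$$E\sum_{B_1,\dots,B_k\ \mathrm{disjoint}}F\big((\omega_l(B_l))_{l\le k}\big)\ \to\ E\int F\big((u_l,\Theta_{h_l},z_l,V_{h_l})_{l\le k}\big)\prod_{l=1}^k\frac{|\det\Psi(u_l)|}{\det D_{h_l}}\,\mu^d(du_l)\,dz_l .$$
*Here $u_l$ ranges over increasing $d$-tuples in $\mathcal I$, and $z_l$ over $\mathbb R^d$.*

*Proof.* Condition on $\ell(0)\sqrt n\,\theta_{B_l}=y_l$, with $y$ in a compact set. These variables have joint density $\{1+o(1)\}\,n^{-kd/2}\prod_l|\det\Psi(X_{B_l})|$.

Stack the scores into $\mathbf S$ and the velocities into $\mathbf V$. The points of the bases contribute a bounded constant to $\mathbf S$ and $o(1)$ to $\mathbf V$. For every other point,
$$E\psi_i^{B_l}=n^{-1/2}\{\ell(0)b(X_i)-\Psi_i^\top y_l+o(1)\}.$$
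By Lindeberg's theorem, $(\mathbf S/\sqrt n,\mathbf V)$ converges to the Gaussian vector $(\bar{\mathbf S},\bar{\mathbf V})$ given by
$$\bar S_l=D_{h_l}(\Theta_{h_l}-y_l),\qquad \bar V_l=G(\dot w_{h_l}\Psi)-\dot D_{h_l}y_l .$$
The functions $w_{h_l}u^j$ are linearly independent on $[0,1]$, as one sees by starting from the largest window. So $\bar{\mathbf S}$ has a density $\pi_y$.

Let $\chi_n(\lambda,\lambda')$ be the characteristic function of $(\mathbf S,\mathbf V)$, and put $g_\lambda=\sum_lw_{h_{l,n}}\lambda_l^\top\Psi$. The $k$ signs of a point outside the bases all equal $\tau$ with probability at least $c$. They also all equal $\tau-1$ with probability at least $c$. Hence, for fixed $\lambda'$,
$$|\chi_n(\lambda,\lambda')|\le C_{\lambda'}\exp\Big\{-c\sum_i\sin^2\big(g_\lambda(X_i)/2\big)\Big\}.$$

In this paragraph constants may depend on the $h_l$. On $[0,1]$, the function $g_\lambda$ is $C|\lambda|$-Lipschitz, vanishes at $1$, and has sup-norm at least $c|\lambda|$. So for $|\lambda|\le T$ there is an interval of length $c_T$ on which $c_T|\lambda|\le|g_\lambda|\le1$. Therefore $|\chi_n(\lambda,\lambda')|\le C_{\lambda'}e^{-c_Tn|\lambda|^2}$ for $|\lambda|\le T$.

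Fix a continuous integrable $H>0$ whose Fourier transform has compact support. Fourier inversion, the substitution $\lambda\to\lambda/\sqrt n$ and dominated convergence give, for every $\lambda_0$,
$$n^{kd/2}E\big[H(\mathbf S)e^{i\lambda_0^\top\mathbf S+i\lambda'^\top\mathbf V}\big]\to\pi_y(0)\,E\big[e^{i\lambda'^\top\bar{\mathbf V}}\,\big|\,\bar{\mathbf S}=0\big]\int H(z)e^{i\lambda_0^\top z}dz .$$
By Lévy's continuity theorem, $n^{kd/2}$ times the law of $(\mathbf S,\mathbf V)$ converges vaguely to $\pi_y(0)\,dz\otimes\mathcal L(\bar{\mathbf V}\mid\bar{\mathbf S}=0)$. The argument applies along every sequence of bases and every convergent sequence of $y$. So the convergence is uniform in the bases and locally uniform in $y$.

Finally, $\pi_y(0)\prod_l\det D_{h_l}$ is the density of $(\Theta_{h_l})_l$ at $y$. Also $\bar V_l=V_{h_l}$ when $\bar{\mathbf S}=0$. Integrate over $y$ and sum over the bases, using A.4. ∎

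### 5.7 Proof of the "pivotal" property

The parallelotope $Z_h(u)$ has volume $|\det\Psi(u)|\prod_jw_h(u_j)$. By the Cauchy–Binet formula,
$$\frac{\det\Psi(u)^2\prod_jw_h(u_j)}{\det D_h}\ \mu^d(du)$$
is a probability measure on increasing tuples. Let $U_h$ have this law, and let $\zeta_h$ be uniform on $Z_h(U_h)$.

Let $\alpha_1,\dots,\alpha_d$ be the coordinates of a vector $z$ in the basis $w_h(U_{h,j})\Psi(U_{h,j})$. Cramer's rule gives $\|z\|_h=E\sum_j|\alpha_j|$. Mapping the parallelotope to a unit cube gives
$$E\,\frac{|Z_h(U_h)-[0,1]z|}{|Z_h(U_h)|}=1+\|z\|_h \tag{16}$$
and
$$\varphi_h(z):=P\{\zeta_h+z\notin Z_h(U_h)\}=1-E\prod_j(1-|\alpha_j|)_+ .$$
In particular, $\varphi_h(\eta z)/\eta\le\|z\|_h$, and the left side converges to the right as $\eta\to0$.

*Upper bound on the mean.* Let $J_n=[h_n,h_n+n^{-1/2}]$ with $h_n\to h\in(h_0,1)$. Suppose that $B$ is optimal somewhere in $J_n$ and satisfies (15). Then $\omega(B)$ is within $o(1)$ of a fixed compact subset of
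$$\{(u,y,z,v):\ \max_j|u_j|\le h,\ \ z\in Z_h(u)-[0,1]v\}.$$
Apply Lemma 4 with $k=1$, then (16) and Lemma 3, and let $M\to\infty$. This gives
$$\limsup_nER(J_n)\le1+E\|V_h\|_h .$$

Cut $[h_0,1]$ into such blocks. The fit at the left end of a block has already been counted, so
$$R_n\le R((0,h_0])+\sum_J\{R(J)-1\}.$$
By (9), the means $ER(J)$ are bounded, and the reverse Fatou lemma applies to the sum. The constant in (10) does not depend on $h_0$. Letting $h_0\to0$, we obtain
$$\limsup_nER_n/\sqrt n\le E\,\Xi . \tag{17}$$

*Law of the selected bases.* In Lemma 4, consider the open set on which every $u_l$ lies in $(-h_l,h_l)^d$ and every $z_l$ is interior to $Z_{h_l}(u_l)$. The limit measure gives this set mass one.

Let $F\ge0$ have compact support in this set. By (2), for large $n$ only the selected bases can contribute to the sum in Lemma 4. So the lower limit of $EF$, evaluated at the selected bases, is at least the integral of $F$. As the limit has mass one, this implies weak convergence:
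$$\big(\omega_l(\hat B_{h_{l,n}})\big)_l\ \xrightarrow{\ d\ }\ \big(U_{h_l},\Theta_{h_l},\zeta_{h_l},V_{h_l}\big)_l . \tag{18}$$
Here the pairs $(U_{h_l},\zeta_{h_l})$ are independent of each other and of $G$.

*Lower bound in distribution.* Fix $\eta>0$ and an integer $L$. For a grid point $h\in(\eta/\sqrt n)\mathbb Z$, let $I_h$ indicate that $\hat B_h$ is not selected at any of the next $L$ grid points. Put $T_n=n^{-1/2}\sum_hI_h$, where the sum runs over the grid points in $[h_0,\,1-L\eta/\sqrt n]$.

Counting every fit at its last occurrence on the grid gives
$$\frac{R_{n,\eta}}{\sqrt n}\ge T_n-\frac1{\sqrt n}\sum_h\sum_{j>L}\mathbf 1\{\hat B_h=\hat B_{h+j\eta/\sqrt n}\}. \tag{19}$$
Since $p\ge1$, Lemma 2 bounds the probability of each event on the right by $C/(j\eta)^2$. So the subtracted term has mean at most $C/(\eta^3L)$.

By Lemma 3, the score of $\hat B_h$ after $j\le L$ steps is $S_h^B+j\eta V_h^B+o_P(1)$. In the limit (18), almost surely none of the points $\zeta_h+j\eta V_h$ lies on the boundary of $Z_h(U_h)$. By convexity, if the first of them is outside, so are all the others.

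Hence the indicators at $k$ distinct limiting bandwidths converge jointly to $\mathbf 1\{\zeta_{h_l}+\eta V_{h_l}\notin Z_{h_l}(U_{h_l})\}$. These are conditionally independent given $G$. Bounded convergence now gives, for every $k$,
$$ET_n^k\to E\,\Xi_{\eta,h_0}^k,\qquad \Xi_{\eta,h_0}=\frac1\eta\int_{h_0}^1\varphi_h(\eta V_h)\,dh .$$
The variables $T_n$ are bounded, so they converge in distribution to $\Xi_{\eta,h_0}$. This limit does not depend on $L$.

In (19), let $n\to\infty$, then $L\to\infty$, then $\eta\to0$, and finally $h_0\to0$. Since $R_n\ge R_{n,\eta}$, we obtain for every $y$
$$\liminf_nP(R_n/\sqrt n>y)\ge P(\Xi>y),\qquad \liminf_{\eta\to0}\ \liminf_n\frac{ER_{n,\eta}}{\sqrt n}\ge E\,\Xi . \tag{20}$$

*Conclusion.* By Theorem 4.1 and (20), $E\,\Xi<\infty$. The second part of (20) and (17) give the convergence of the means and the statement on grids.

By the first part of (20) and dominated convergence,
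$$\int_0^\infty\big\{P(\Xi>y)-P(R_n/\sqrt n>y)\big\}_+\,dy\to0 .$$
Since the means converge, the integral of the absolute difference also tends to zero. This proves convergence in distribution. ∎
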